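# A Cube-Root Law for the Settling Time of Observer-Based Signed Gradient Descent on Locally Coupled Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A network of $n$ agents with $d$-dimensional states and bounded speeds minimizes a sum of locally coupled convex costs. It uses the signed gradient protocol with 2-hop observers of Santilli, Marino and Gasparri, whose theorem asserts finite-time convergence but gives no time bound. We determine the worst-case exponent of the settling time when the sum is smooth and strongly convex with condition number $\kappa$. After an observer transient whose length bound does not involve the graph, the protocol is slower than the time-optimal motion by a factor $O_\varepsilon((\kappa dN)^{1/3+\varepsilon})$. Here $N\le n$ counts agents with weights that decay exponentially on a scale of order $\sqrt\kappa$ hops. This holds for the original protocol if the initial observer gains are large enough, and for all nonnegative initial gains once one term is added to the adaptive law. Conversely, take any connected graph of bounded degree, let $\kappa$ be large, and let $d$ be at least logarithmic in $\kappa$ and in the size of $\sqrt\kappa$-hop neighborhoods. Then some cost forces a lower bound with exponent $1/3-\varepsilon$, the scale being changed by a constant factor. In particular, the known factor $(\kappa dn)^{1/2}$ improves to $3(\kappa dn)^{1/3}$, and this exponent is optimal even for scalar agents.

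## I. Introduction

In many estimation and control problems, each agent owns one block of the decision variable and has a cost that depends on the blocks of its neighbors. A partial derivative of the total cost then involves agents two hops away. Santilli, Marino and Gasparri [1] proposed to estimate these states with an adaptive version of the observer in [2], and to feed the estimates to a signed gradient descent. Their main result [1, Theorem 2] states that the optimizer is reached in finite time. A later protocol treats time-varying quadratic problems [3].

The result of [1] does not say how the settling time depends on the network. Since speeds are bounded, the natural benchmark is the time $R$ that the agents would need if they knew the optimizer. For the signed flow with exact information, the analysis of Cortés [4] gives a bound of order $\kappa dnR$. The best bound we know of in the literature is the energy estimate of Ma, Wu and E [5], extended to arbitrary norms in [6], which gives $(\kappa dn)^{1/2}R$. Both grow with $n$, even on a path. Fixed-time flows such as [7] are not comparable, as their velocities are unbounded.

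On the other hand, the sensitivity of the optimizer to distant data is known to decay exponentially [8]–[10], and asymptotically convergent algorithms exploit this [9], [11]. This suggests that the settling time should depend on a local count of agents. We identify that count and its exponent for smooth, strongly convex total costs.

- Theorem 2 gives an explicit settling time for the closed loop on every connected graph. It lowers the exponent from $1/2$ to $1/3$. At the price of an arbitrarily small increase of the exponent, it also replaces $n$ by the local count.
- Theorem 3 gives a nearly matching lower bound on *each* connected graph of bounded degree, for large $\kappa$ and at least logarithmic $d$. For example, on large $D$-dimensional grids the worst-case dependence on $\kappa$ is $\kappa^{(D+2)/6}$ up to logarithms, in the range of Corollary 1.

The upper bound combines the monotonicity of $\|\nabla J\|_1$, which underlies [4], with exponential weights in the manner of Agmon [12]. The lower bound uses the classical comparison argument for cooperative systems [13], applied to an amplifying network reminiscent of string instability [14].

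## II. Preliminaries

### A. Agent and Network Modeling

The agents obey $\dot x_i=u_i\in\mathbb R^d$ with $\|u_i\|_\infty\le c_i$, where $c_i>0$, and $\boldsymbol x$ is the stacked state. They communicate over a connected undirected graph $\mathcal G$ with hop distance $\operatorname{dist}$. We write $\mathcal N_i^1$ for the neighbors of $i$, and $\bar{\mathcal N}_i^r$ for the agents within distance $r$ of $i$, including $i$. Define

$$V(r)=\max_i|\bar{\mathcal N}_i^r|,\qquad N(\ell)=\max_v\sum_{i=1}^n e^{-\operatorname{dist}(v,i)/\ell}. \tag{1}$$

The *local count* $N(\ell)$ is nondecreasing in $\ell$, lies in $[1,n]$, and satisfies $V(r)\le e^{r/\ell}N(\ell)$.

The norm $\|\cdot\|$ is Euclidean, and $a_+=\max\{a,0\}$. The sign function acts componentwise, with $\operatorname{sign}(0)=[-1,1]$. A solution is a locally absolutely continuous curve satisfying the resulting inclusion almost everywhere (a.e.). This covers all Filippov solutions. The inclusions below are upper semicontinuous, with compact convex values and linear growth, so solutions exist on $[0,\infty)$ [15]. Uniqueness is not assumed.

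We use two elementary facts about locally Lipschitz functions of time. The derivative of such a function vanishes a.e. on its zero set. The derivative of a maximum of finitely many such functions equals, a.e., the derivative of each function attaining the maximum.

### B. Problem Setting

The agents seek a minimizer $\boldsymbol x^\star$ of

$$J(\boldsymbol x)=\sum_{i=1}^nJ_i\big(\{x_j\}_{j\in\bar{\mathcal N}_i^1}\big). \tag{2}$$

We measure states in units of travel time, $y_i=(x_i-x_i^\star)/c_i$, and write $F(y)=J(\boldsymbol x)$ and $F_i(y)=J_i(\boldsymbol x)$.

**Assumption 1.** Each $J_i$ is convex and continuously differentiable, and $\boldsymbol x^\star$ exists. On an open convex set $\Omega\ni0$, the function $F$ is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz. We put $\kappa=L/\mu$.

The statement in [1] assumes strict convexity, but its proof uses a positive definite Hessian, which is a stronger property. If $J$ is $C^2$ with positive definite Hessian, then $\mu$ and $L$ exist on every bounded $\Omega$, so that case is covered here. Strictly convex costs with a degenerate Hessian are not covered. The individual $J_i$ need not be strictly convex.

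**Problem 1.** Estimate the settling time $T=\inf\{t:\boldsymbol x(t')=\boldsymbol x^\star\ \text{for all }t'\ge t\}$ in terms of $\mathcal G$, $\kappa$, $d$ and $R_0=\|y(0)\|_\infty$.

Note that $R_0$ is the least time in which any admissible control can reach $\boldsymbol x^\star$.

### C. Continuous-Time Signed Gradient Descent

With exact 2-hop information, the law $u_i=-c_i\operatorname{sign}(\nabla_{x_i}J)$ reads

$$\dot y\in-\operatorname{sign}(\nabla F(y)). \tag{3}$$

Along (3) one has $\dot F=-\|\nabla F\|_1$, so sublevel sets are invariant. If $\Omega=\mathbb R^{nd}$, the estimate of [5], [6] is

$$T\le\sqrt{2(F(y(0))-F(0))/\mu}\le(\kappa dn)^{1/2}R_0 .$$

## III. Observer-Based Signed Gradient Descent

Each agent $l\in\bar{\mathcal N}_i^2$ keeps an estimate $\hat x_{l,i}$ of $x_i$ and a gain $\theta_{l,i}$ with $\theta_{l,i}(0)\ge0$. Let $\hat{\boldsymbol x}_i$ collect the estimates held by agent $i$. The protocol is

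$$\dot x_i\in-c_i\operatorname{sign}\big(\nabla_{x_i}J(\hat{\boldsymbol x}_i)\big), \tag{4}$$

$$\dot{\hat x}_{l,i}\in\theta_{l,i}\operatorname{sign}(\xi_{l,i}),\qquad \xi_{l,i}=\delta_{li}(x_i-\hat x_{i,i})+\sum_{j\in\mathcal N_l^1\cap\bar{\mathcal N}_i^2}(\hat x_{j,i}-\hat x_{l,i}), \tag{5}$$

$$\dot\theta_{l,i}=\|\xi_{l,i}\|_1+\gamma\,(\theta^\uparrow_{l,i}-\theta_{l,i})_+ . \tag{6}$$

Here $\delta_{li}$ is the Kronecker symbol, $\gamma\ge0$ and $\theta^\uparrow_{i,i}=4c_i$. For $l\ne i$ we set $\theta^\uparrow_{l,i}=\theta_{j,i}$, where $j$ is a fixed neighbor of $l$ one hop closer to $i$.

Two comments relate this protocol to [1].

- For $\gamma=0$ it is exactly the protocol of [1], written block by block. The added term costs one transmitted scalar per estimate. No agent needs prior knowledge of $n$, $\mu$, $L$ or the speeds of other agents.
- We do not use [1, Theorem 1]. The rate constant at the end of its proof contains $\min_l\|\xi_{l,i}\|_1$, which vanishes with the estimation error, so that argument provides no time bound.

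### A. Settling Time of the Local Observers

Let $R_e=\max_{i,l}\|\hat x_{l,i}(0)-x_i(0)\|_\infty/c_i$. We assume throughout that one of the following two cases holds, and we define $T_o$ accordingly:

$$T_o=\begin{cases}R_e&\text{if }\theta_{l,i}(0)\ge2c_i\text{ for all }l,i\quad(\text{any }\gamma\ge0),\\ R_e+6/\gamma&\text{otherwise, provided }\gamma>0.\end{cases} \tag{7}$$

The next result rests on the usual principle that a sliding-mode gain should exceed the speed of the tracked signal [2], [16].

**Theorem 1.** *Every solution of (4)–(6) satisfies $\hat x_{l,i}(t)=x_i(t)$ for all $t\ge T_o$, all $i$ and all $l\in\bar{\mathcal N}_i^2$. Its gains are bounded.*

*Proof.* The gains are nondecreasing and satisfy $\dot\theta_{l,i}\ge\gamma(\theta_{l,i}^\uparrow-\theta_{l,i})$. Integrating successively at distances $0,1,2$ from $i$ gives

$$\theta_{l,i}(t)\ge4c_i\big[1-e^{-\gamma t}(1+\gamma t+\gamma^2t^2/2)\big].$$

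Hence $\theta_{l,i}\ge2c_i$ for $t\ge t_0$, where $t_0=0$ in the first case of (7) and $t_0=3/\gamma$ in the second.

Fix $i$ and a coordinate. Let $e_l$ be that coordinate of $\hat x_{l,i}-x_i$, and let $m=\max_le_l$. When $m>0$, choose a maximizer $l$ closest to $i$. Every term in the corresponding coordinate of $\xi_{l,i}$ is nonpositive. One term is negative: the first if $l=i$, and otherwise that of a neighbor closer to $i$. Thus $\dot m\le c_i-\theta_{l,i}$ a.e. on $\{m>0\}$.

It follows that $m_+(t_0)\le c_i(R_e+t_0)$, and that $m_+=0$ from time $R_e+2t_0=T_o$ on. The same argument applies to $-e_l$.

After $T_o$ all $\xi_{l,i}$ vanish. By (6), the gains associated with $i$ then never exceed $\max\{4c_i,\max_l\theta_{l,i}(T_o)\}$. □

### B. Settling Time of the Signed Gradient Descent

We first localize strong convexity. We then bound the settling time of (3), and finally close the loop.

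Fix $\varepsilon\in(0,1/10]$ and an agent $v$, and let $\ell=2\sqrt\kappa/\varepsilon$. *Layer* $r$ consists of the agents at distance $r$ from $v$. The sum $F^r$ of their costs depends only on layers $r-1,r,r+1$. Let $w_r=e^{-r/\ell}$, let $W$ be the diagonal matrix that multiplies layer $r$ by $w_r$, and put $\|z\|_w^2=z^TWz$.

**Lemma 1.** *Let Assumption 1 hold and let $y,y'\in\Omega$. There are symmetric matrices $H_r\succeq0$ with $\nabla F^r(y)-\nabla F^r(y')=H_r(y-y')$ and the following property. With $H=\sum_rH_r$ and $S(z)=\sum_rw_rz^TH_rz$, for all $z,z'$,*

$$\Big|z'^TWHz-\sum_rw_rz'^TH_rz\Big|\le\varepsilon\sqrt{\mu S(z)}\,\|z'\|_w, \tag{8}$$

$$S(z)\le(1+2\varepsilon)\,z^TWHz,\qquad z^TWHz\ge\tfrac\mu2\|z\|_w^2, \tag{9}$$

$$|z'^TWHz|\le5L\|z\|_w\|z'\|_w. \tag{10}$$

*Proof.* For $C^2$ costs, let $H_r$ be the average of $\nabla^2F^r$ over the segment from $y'$ to $y$. In general, mollify all costs with the same kernel and pass to a convergent subsequence of these bounded matrices. In both cases $H_r$ is supported on layers $r-1,r,r+1$, with $0\preceq H_r\preceq H$ and $\mu I\preceq H\preceq LI$.

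For $|j-r|=1$ we have

$$\Big(1-\sqrt{w_r/w_j}\Big)^2\le\frac{(w_j-w_r)^2}{w_jw_r}=4\sinh^2\frac1{2\ell}\le\frac2{\ell^2}=\frac{\varepsilon^2\mu}{2L}.$$

Each layer is adjacent to at most two others. Therefore, for every $z$,

$$\sum_r\frac{\|H_r^{1/2}(W-w_rI)z\|^2}{w_r}\le\varepsilon^2\mu\|z\|_w^2,\qquad \sum_r\|H_r^{1/2}(W^{1/2}-w_r^{1/2}I)z\|^2\le\varepsilon^2\mu\|z\|_w^2 .$$

The first estimate, applied to $z'$, gives (8) by the Cauchy–Schwarz inequality. The second estimate and the triangle inequality give

$$\sqrt\mu\,\|z\|_w\le\Big(\sum_r\|H_r^{1/2}W^{1/2}z\|^2\Big)^{1/2}\le\sqrt{S(z)}+\varepsilon\sqrt\mu\,\|z\|_w .$$

Inserting this into (8) with $z'=z$ yields

$$z^TWHz\ge\frac{1-2\varepsilon}{1-\varepsilon}S(z)\ge(1-2\varepsilon)(1-\varepsilon)\mu\|z\|_w^2,$$

which implies (9). Finally, $S(z)\le(1+2\cosh\ell^{-1})L\|z\|_w^2\le4L\|z\|_w^2$, so (10) follows from (8) and Cauchy–Schwarz. □

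**Proposition 1.** *Let Assumption 1 hold, let $y$ be a solution of (3) that stays in $\Omega$, and let $\|y(0)\|_\infty\le R$. Then*

$$T\le3\Big(\frac{R\,(F(y(0))-F(0))}{\mu}\Big)^{1/3}\le3(\kappa dn)^{1/3}R. \tag{11}$$

*Moreover, for every $\varepsilon\in(0,1/10]$,*

$$T\le2\Big(\frac{14}{\varepsilon}\,\kappa d\,N\big(2\sqrt\kappa/\varepsilon\big)\Big)^{1/3+\varepsilon}R. \tag{12}$$

*Proof.* We may assume $y(0)\ne0$. Put $g=\nabla F(y)$ and $s=R+t$, so that $\|y\|_\infty\le s$. The function $g$ is Lipschitz in time. Each scalar coordinate satisfies $\frac d{dt}|g_a|=-\dot y_a\dot g_a$ a.e., including on $\{g_a=0\}$, where both sides vanish a.e.

*Step 1: the global bound.* Let $E=F(y)-F(0)$ and $G=\|g\|_1$. Strong convexity gives $\dot G=-\dot y^T\dot g\le-\mu\|\dot y\|^2$. So $G$ is nonincreasing, and $\dot G\le-\mu$ while $G>0$. Hence $T\le t+G(t)/\mu$ for every $t$.

Convexity gives $E\le g^Ty\le sG=-s\dot E$, so $sE$ is nonincreasing. Therefore

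$$G(t)\le\frac2tE(t/2)\le\frac{4RE(0)}{t^2}.$$

Taking $t=2(RE(0)/\mu)^{1/3}$ and using $E(0)\le LndR^2/2$ proves (11).

*Step 2: a local extinction estimate.* For each agent $v$ let

$$G_v=\sum_ie^{-\operatorname{dist}(v,i)/\ell}\|g_i\|_1,\qquad G_*=\max_vG_v .$$

Apply (9) to the pair $y(t+h),y(t)$, with $z$ their difference. Dividing by $h^2$ and letting $h\to0$ gives, with the weights centered at $v$,

$$\dot G_v=-\dot y^TW\dot g\le-\tfrac\mu2\|\dot y\|_w^2\quad\text{a.e.} \tag{13}$$

Suppose that $G_*>0$ and that $v$ attains the maximum. Every agent satisfies $\|g_i\|_1\le G_i\le G_*$, and $\|\dot y_i\|\ge1$ whenever $g_i\ne0$. Thus

$$G_*=G_v\le G_*\sum_{i:\,g_i\ne0}e^{-\operatorname{dist}(v,i)/\ell}\le G_*\|\dot y\|_w^2 .$$

By (13), $G_*$ is nonincreasing and $\dot G_*\le-\mu/2$ a.e. while $G_*>0$. Consequently

$$T\le t+2G_*(t)/\mu\quad\text{for every }t\ge0. \tag{14}$$

*Step 3: decay of $G_v$.* Fix $v$ and define the local energy

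$$E_v=\sum_rw_r\big[F^r(y)-F^r(0)-\nabla F^r(0)^Ty\big].$$

Use Lemma 1 for the pair $y(t),0$, so that $g=Hy$. By convexity and (9),

$$0\le E_v\le S(y)\le(1+2\varepsilon)\,y^TWg\le(1+2\varepsilon)\,sG_v. \tag{15}$$

We have $\dot E_v=\sum_rw_r\dot y^TH_ry$ and $\dot y^TWg=-G_v$. Hence (8), (13) and (15) give

$$\dot E_v\le-G_v+\varepsilon\sqrt{2(1+2\varepsilon)\,sG_v\,(-\dot G_v)}\le-G_v+\varepsilon\,(G_v-s\dot G_v).$$

The function $Z=E_v+\varepsilon sG_v$ therefore satisfies

$$\dot Z\le-(1-2\varepsilon)G_v,\qquad \varepsilon sG_v\le Z\le(1+3\varepsilon)sG_v .$$

It follows that $\dot Z\le-(1-5\varepsilon)Z/s$, and so $Z(t)\le Z(0)(R/s)^{1-5\varepsilon}$. Applying (10) with $z=y(0)$ and $z'\in\operatorname{sign}(g(0))$ gives $G_v(0)\le5LRdN(\ell)$. Altogether,

$$G_*(t)\le\frac7\varepsilon\,LRdN(\ell)\,(R/s)^{2-5\varepsilon}.$$

*Step 4: conclusion.* Let $X=14\kappa dN(\ell)/\varepsilon$. By (14), $T\le s+RX(R/s)^{2-5\varepsilon}$ for all $s\ge R$. Choose $s=RX^{1/(3-5\varepsilon)}$. Since $1/(3-5\varepsilon)\le1/3+\varepsilon$, this proves (12). □

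**Theorem 2.** *Let Assumption 1 hold, let $T_o$ be as in (7), and put $\bar R=R_0+T_o$. Suppose that $\Omega$ contains a sublevel set of $F$ which contains the box $\|y\|_\infty\le\bar R$; this is automatic if $\Omega=\mathbb R^{nd}$. Then every solution of (4)–(6) has bounded gains and, for every $\varepsilon\in(0,1/10]$,*

$$T\le4\bar R\,\min\Big\{(\kappa dn)^{1/3},\ \Big(\frac{14}\varepsilon\,\kappa d\,N\big(2\sqrt\kappa/\varepsilon\big)\Big)^{1/3+\varepsilon}\Big\}. \tag{16}$$

*Proof.* The speed limits give $\|y(T_o)\|_\infty\le\bar R$. By Theorem 1, the gains are bounded and $y$ solves (3) from time $T_o$ on. It then stays in the given sublevel set. Apply Proposition 1 from time $T_o$, and add $T_o\le\bar R$. □

## IV. Worst-Case Instances

We now show that (16) is nearly attained on every graph of bounded degree. The instances are built from scalar variables that pull one another away from the optimizer, each overshooting slightly further than its predecessors.

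### A. Cascades

Fix $\eta\in(0,1/10]$ and put

$$\lambda=\frac{2(1+\eta)}{2+\eta+\eta^2},\qquad\beta=\frac\lambda{1-\eta}.$$

Then $1<\lambda<\beta\le\sqrt2$ and $\beta-1\ge\ln\beta\ge\eta$. Also $\ln\lambda\ge1-1/\lambda=\frac{\eta(1-\eta)}{2(1+\eta)}$ and $-\ln(1-\eta)\le\frac\eta{1-\eta}$. These give

$$\frac{\ln\lambda}{(1+\eta)\ln\beta}\ge\frac13\Big(\frac{1-\eta}{1+\eta}\Big)^2\ge\frac{1-4\eta}3. \tag{17}$$

A *cascade* is a finite acyclic directed graph in which each node $a$ has at most one outgoing link $a\to a^+$. Each node has an integer level $k_a\ge0$, a time $\tau_a=\lambda^{k_a}$ and a slope $\sigma_a\in(0,1]$. Each link $a\to a^+$ has a flow $q_a>0$ and a parameter $\eta_a\in(0,1/10]$, and is of one of two types:

- a *relay*, with $k_{a^+}=k_a$;
- a *stretch*, with $k_{a^+}=k_a+1$, $\sigma_{a^+}=1$ and $\eta_a=\eta$.

Nodes of level $0$ must have slope $1$. Every other node must satisfy the balance condition

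$$\sum_{b:\,b^+=a}q_b\ \ge\ \sigma_a^2+(1+\eta_a)\frac{\tau_{a^+}}{\tau_a}\,q_a. \tag{18}$$

Here and below, terms referring to a missing link are omitted. The cost of the cascade has one scalar variable per node:

$$f(z)=\tfrac12\|z\|^2+\sum_a\psi_a(p_a(z)),\qquad p_a(z)=(1+\eta_a)\frac{z_a}{\sigma_a}-\frac{z_{a^+}}{\sigma_{a^+}}, \tag{19}$$

where $\psi_a(0)=0$ and $\psi_a'(p)=q_a\min\{\tau_{a^+},\,p_+/(\eta\eta_a)\}$. Each $\psi_a$ is convex and nonnegative. Thus $f$ is $1$-strongly convex with minimizer $0$.

**Lemma 2.** *Every solution of $\dot z\in-\operatorname{sign}(\nabla f(z))$ starting from $(1,\dots,1)$ has settling time at least $\max_a\tau_a$.*

*Proof.* Use the time $s=1+t$ and define

$$\Lambda_a(s)=\big(\min\{s,2\tau_a-s\}\big)_+,\qquad\zeta_a=\sigma_a\Lambda_a,\qquad\chi_a=\min\{\tau_a,\Lambda_a/\eta\}\ge\Lambda_a .$$

We show that $z\ge\zeta$. Call a pair $(a,s)$ *free* if $\sigma_a=1$ and $\tau_a<s\le2\tau_a$. We first claim that

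$$\partial_af(\zeta(s))\le0\quad\text{whenever }s>1\text{ and }(a,s)\text{ is not free}. \tag{20}$$

At $\zeta(s)$ we have

$$\sigma_a\partial_af=\sigma_a^2\Lambda_a+(1+\eta_a)\psi_a'(p_a)-\sum_{b:\,b^+=a}\psi_b'(p_b).$$

Since $\Lambda_{a^+}\ge\Lambda_a$, we have $p_a\le\eta_a\Lambda_a$, and so $\psi_a'(p_a)\le q_a(\tau_{a^+}/\tau_a)\chi_a$. This proves (20) when $s>2\tau_a$, which covers the nodes of level $0$.

In the remaining cases, by (18), it suffices to show $\psi_b'(p_b)\ge q_b\chi_a$ for every link $b\to a$. For a relay, $p_b=\eta_b\Lambda_a$ and equality holds. For a stretch, $\sigma_a=1$, so we only need to consider $s\le\tau_a$. If $s\le\tau_b$, then $p_b=\eta s$ and equality holds again. If $\tau_b\le s\le\tau_a$, then

$$p_b=(1+\eta)(2\tau_b-s)-s\ge\tau_b\big[2(1+\eta)-(2+\eta)\lambda\big]=\eta^2\tau_a,$$

so $\psi_b'(p_b)=q_b\tau_a\ge q_b\chi_a$. This proves (20).

The underlying graph is a forest, so there is a vector $\nu$ with positive entries and $p_a(\nu)=0$ for all links. Then $\nabla f(\zeta-\delta\nu)=\nabla f(\zeta)-\delta\nu$ for $\delta>0$. At $s=1$ we have $z>\zeta-\delta\nu$ in every coordinate. Suppose that equality first occurs at a time $s_0>1$, in coordinate $a$.

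If $(a,s_0)$ is free, then $\dot\zeta_a=-1\le\dot z_a$ just before $s_0$. Otherwise, note that $\partial_af$ is nonincreasing in each variable other than $z_a$. By (20),

$$\partial_af(z(s_0))\le\partial_af(\zeta(s_0)-\delta\nu)<0,$$

so $\dot z_a=1\ge\dot\zeta_a$ near $s_0$. In both cases $z_a-\zeta_a$ is nondecreasing just before $s_0$, a contradiction.

Letting $\delta\to0$ gives $z\ge\zeta$. Hence $z_a>0$ for $t<2\tau_a-1$, and $2\tau_a-1\ge\tau_a$. □

For example, take a path of $n$ nodes joined by stretches, with flows chosen backwards from (18). Its settling time is at least $\lambda^{n-1}$. So no bound on $T/R_0$ polynomial in $n$ can hold without some control of the conditioning.

### B. Placing a Cascade on a Tree

The next lemma spreads a cascade over a tree so that its curvature stays small.

**Lemma 3.** *Consider a finite tree with root $o$ and at most $B\ge2$ children per vertex, and let $|v|$ denote depth. Let $\varphi\ge B\eta^{-2}$ be an integer. Suppose that each vertex has at most $U$ descendants within distance $\varphi$, itself included. Then there is a cascade, with nodes placed on the vertices, such that:*

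1. *linked nodes lie on equal or adjacent vertices;*
2. *$\nabla f$ is $5B\varphi^2/\eta^2$-Lipschitz;*
3. *each vertex holds at most $1+\eta^{-1}\ln(U\varphi^2)$ nodes;*
4. *$\max_a\tau_a\ge(\eta^3\varphi^2\Sigma/100)^{(1-4\eta)/3}$, where $\Sigma=\sum_ve^{-|v|/(\eta\varphi)}$.*

*Proof.* Let $A_j=\{v:j\varphi\le|v|<(j+1)\varphi\}$ and $\rho=e^{-3}(1-\beta^{-\eta})$. Then $\rho/2\ge e^{-3}\eta^2/4\ge e^{-1/\eta}$. Choose $m$ maximizing $|A_m|\rho^m$, so that

$$\Sigma\le\sum_j|A_j|(\rho/2)^j\le2|A_m|\rho^m. \tag{21}$$

*Construction.* Nodes are pairs $(v,k)$ of a vertex and a level, and each node has a *supply* $Q$. Every $v\in A_m$ receives a node $(v,0)$ with $Q=\varphi^2$. Any other node exists only if a link enters it, and its supply is the sum of the entering flows. Put $\varphi_v=\varphi$ for $v\ne o$ and $\varphi_o=\eta^{-2}$.

Process the vertices by decreasing depth, and the nodes of each vertex by increasing level. For $a=(v,k)$, set $\sigma_a^2=\min\{1,Q_a/\varphi_v\}$ and proceed as follows.

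- If $Q_a>\beta\varphi_v$, add a stretch to $(v,k+1)$ with flow $Q_a/\beta$.
- Otherwise call $a$ an *exit*. Unless $v=o$ or $a$ is discarded by the rule below, add a relay to level $k$ of the parent of $v$, with $\eta_a=1/\varphi$ and flow $\frac{\varphi-1}{\varphi+1}Q_a$.

The procedure terminates at each vertex. Indeed, above the highest level fed by a relay, supplies decrease by the factor $\beta$ at each level.

Exits are discarded only at the depths $j\varphi$ with $j=m,\dots,1$. Define the *power* of a node as $\beta^{k_a}Q_a$, and let $\Pi_j$ be the total power of all exits at depth $j\varphi$. Put $h_{m+1}=0$. Inductively, all nodes in $A_j$ have level at least $h_{j+1}$. Since $\sum_{i\ge0}(1-\beta^{-\eta})\beta^{-\eta i}=1$, there is a level $h_j\ge h_{j+1}$ whose exits at depth $j\varphi$ have total power at least

$$(1-\beta^{-\eta})\,\beta^{-\eta(h_j-h_{j+1})}\,\Pi_j .$$

Keep these exits and discard the other exits at that depth. A discarded exit remains a node but has no outgoing link. Property 1 is clear.

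*The result is a cascade.* Nodes of level $0$ and heads of stretches have $Q>\varphi_v$, hence slope $1$. Nodes of level $0$ are always stretched, so no link enters them. We check (18) in three cases.

- If a stretch leaves $a$, the right side is $1+(1-\eta^2)Q_a\le Q_a$, because $Q_a>\eta^{-2}$.
- If a relay leaves $a$, it is at most $Q_a/\varphi+(1-1/\varphi)Q_a=Q_a$.
- If no link leaves $a$, it is $\sigma_a^2\le Q_a$.

*Property 2.* Relay flows are at most $\beta\varphi$. Since $B\beta\varphi+\varphi^2/\beta\le\varphi^2$, induction on the level shows that all supplies are at most $\varphi^2$. A flow $q_a$ does not exceed the supply at either end of its link. Hence both $q_a/\sigma_a^2$ and $q_a/\sigma_{a^+}^2$ are at most $\max\{q_a,\varphi\}$.

The function $\psi_a'$ has Lipschitz constant $q_a/(\eta\eta_a)$, and for both types of link

$$\frac{q_a}{\eta\eta_a}\,p_a(z)^2\le\frac{\max\{q_a,\varphi\}}{\eta\eta_a}\big(3z_a^2+2z_{a^+}^2\big)\le\frac{\varphi^2}{\eta^2}\big(3z_a^2+2z_{a^+}^2\big).$$

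At most $B+1$ links enter a node. So $\nabla f$ has Lipschitz constant at most $1+(2B+5)\varphi^2/\eta^2\le5B\varphi^2/\eta^2$.

*Property 3.* A stretch passes on power unchanged, and a relay reduces it. Trace the power of a node at $v\in A_j$ back to the nodes of level $0$ if $j=m$, and to the kept exits at depth $(j+1)\varphi$ if $j<m$. There are at most $U$ such origins, each of power at most $\varphi^2\beta^{h_{j+1}}$. Thus every node in $A_j$ has power at most $U\varphi^2\beta^{h_{j+1}}$.

If the highest level $k$ in $A_j$ exceeds $h_{j+1}$, it is reached by a stretch within $A_j$, whose head has $Q>1$. Hence $\beta^{k-h_{j+1}}\le U\varphi^2$. Since $\ln\beta\ge\eta$, this bounds the number of levels as claimed.

*Property 4.* Passing through $\varphi$ relays multiplies power by $(\frac{\varphi-1}{\varphi+1})^\varphi\ge e^{-3}$. Therefore

$$\Pi_m\ge e^{-3}\varphi^2|A_m|,\qquad\Pi_{j-1}\ge\rho\,\beta^{-\eta(h_j-h_{j+1})}\Pi_j\quad(1\le j\le m).$$

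Let $K\ge h_1$ be the highest level at the root. The root has at most one exit per level, each with supply at most $\beta\eta^{-2}$. Together with (21), this gives

$$\tfrac12e^{-3}\varphi^2\Sigma\,\beta^{-\eta K}\le\Pi_0\le\frac{\beta^{K+2}}{\eta^2(\beta-1)}\le2\eta^{-3}\beta^K .$$

So $\beta^{(1+\eta)K}\ge\eta^3\varphi^2\Sigma/100$, and (17) gives the required bound on $\lambda^K$. □

### C. The Lower Bound on a Given Graph

**Theorem 3.** *For every $\Delta\ge0$ there is a constant $C=C(\Delta)$ with the following property. Let $\mathcal G$ be a connected graph with degrees at most $\Delta$, and let*

$$0<\varepsilon\le\tfrac1{10},\qquad\kappa\ge C\varepsilon^{-6},\qquad d\ge C\varepsilon^{-1}\ln\big(\kappa V(\sqrt\kappa)\big).$$

*Take $c_i=1$. There are local costs satisfying Assumption 1 with $\Omega=\mathbb R^{nd}$, $\mu=1$ and $L=\kappa$, and an initial state with $R_0=1$, such that every solution of (4)–(6) with $T_o=0$ satisfies*

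$$T\ge\frac{\varepsilon^3}C\Big(\kappa d\,N\big(\varepsilon^2\sqrt\kappa/C\big)\Big)^{1/3-\varepsilon}. \tag{22}$$

*Each local cost can be taken strictly convex in its own arguments.*

*Proof.* Put

$$\eta=\varepsilon/2,\quad B=\Delta+2,\quad\varphi=\big\lfloor\eta\sqrt{\kappa/(5B)}\big\rfloor,\quad\ell=\eta\varphi,\quad X=\kappa dN(\ell).$$

For large $C$ we have $\varphi\ge B\eta^{-2}$, $\varphi^2\ge\eta^2\kappa/(20B)$ and $\ell\ge\max\{2/\eta,\ \varepsilon^2\sqrt\kappa/C\}$.

Let $P=1+\eta^{-1}\ln(\varphi^2V(\varphi)d)$. We have $\ln(\varphi^2V(\varphi))\le\ln(\kappa V(\sqrt\kappa))\le2\eta d/C$ and $\ln d\le\ln(\eta d)+\ln\kappa$. Hence $P\le d$ for large $C$. Moreover, $V(\varphi)\le e^{1/\eta}N(\ell)$ and $\ln X\le X^\eta/\eta$ give $P\le3\eta^{-2}X^\eta$. So $M=\lfloor d/P\rfloor$ satisfies

$$M\ge\frac d{2P}\ge\frac{\eta^2dX^{-\eta}}6 .$$

Take a breadth-first spanning tree of $\mathcal G$, rooted at an agent attaining $N(\ell)$. Make each agent also the root of its own binary tree with $M$ vertices and depth at most $\log_2M$. The enlarged tree satisfies the hypotheses of Lemma 3 with $U=dV(\varphi)$. Since $\ell\ge2/\eta$ and $M\le X$,

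$$\Sigma\ge N(\ell)\,M e^{-(\log_2M)/\ell}\ge N(\ell)\,MX^{-\eta}.$$

By Property 3, the $M$ vertices of an agent hold at most $MP\le d$ nodes. Use distinct coordinates of $x_i$ for these nodes, and assign each term $\psi_a(p_a)$ to the agent holding $a$. Also add to each $J_i$ the term

$$\sum_{j\in\bar{\mathcal N}_i^1}\frac{\|x_j\|^2}{2|\bar{\mathcal N}_j^1|}.$$

These added terms sum to $\frac12\|\boldsymbol x\|^2$ and make each $J_i$ strictly convex in its arguments. By Property 1 the total cost has the form (2). It equals $f$ plus decoupled quadratics in the unused coordinates. By Property 2 its gradient is $\kappa$-Lipschitz.

Start with all coordinates equal to $1$. Since $T_o=0$, Theorem 1 shows that the state solves (3). Lemma 2 and Property 4 give

$$T\ge\Big(\frac{\eta^7X^{1-2\eta}}{12000B}\Big)^{(1-4\eta)/3}\ge\Big(\frac{\eta^7}{12000B}\Big)^{1/3}X^{1/3-2\eta},$$

which implies (22). □

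To compare the two bounds, let $\Gamma(\mathcal G,\kappa,d)$ be the supremum of $T/R_0$. It is taken over all costs satisfying Assumption 1 on $\mathbb R^{nd}$ with $L/\mu\le\kappa$, and over all solutions with $T_o=0$ and $R_0>0$. By Proposition 1, $\Gamma\le3(\kappa dn)^{1/3}$ always holds.

**Corollary 1.**

1. *(Grids.) For each $D$ there is $C$ such that, on every grid $\{1,\dots,m\}^D$ and for $\kappa\ge C$ and $d\le\kappa$,*
$$\Gamma\le C\,d^{1/3}\kappa^{(D+2)/6}(\ln\kappa)^{(D+1)/3}.$$
*If also $m\ge\sqrt\kappa$ and $d\ge C\ln^2\kappa$, then*
$$\Gamma\ge C^{-1}d^{1/3}\kappa^{(D+2)/6}(\ln\kappa)^{-3-2D/3}.$$
2. *(Small diameter.) For all $\Delta,A,\varepsilon>0$ there are $\kappa$, $d$ and $c>0$ such that $\Gamma\ge cn^{1/3-\varepsilon}$ on every graph with degrees at most $\Delta$ and diameter at most $A\ln n$.*
3. *(Scalar agents.) There is an absolute constant $C$ such that, for $\varepsilon\in(0,1/10]$, $\kappa\ge C\varepsilon^{-6}$ and $n\ge C\varepsilon^{-1}\ln\kappa$, some tree on $n$ agents with degrees at most $4$ satisfies $\Gamma(\mathcal G,\kappa,1)\ge C^{-1}\varepsilon^3(\kappa n)^{1/3-\varepsilon}$.*

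*Proof.* 1) On the grid, $N(\ell)=O(\ell^D)$ and $V(\ell)=O(\ell^D)$ for $\ell\ge1$, and $N(\ell)$ is of exact order $\ell^D$ for $1\le\ell\le m$. Take $\varepsilon=1/\ln\kappa$ in (12) and (22). The bases are at most a fixed power of $\kappa$, so their $\varepsilon$-th powers are bounded.

2) We may assume $\varepsilon\le1/10$. Here $N(\ell)\ge n^{1-A/\ell}$ and $V(\sqrt\kappa)\le(\Delta+1)^{\sqrt\kappa}$. Apply Theorem 3 with $\varepsilon/2$, choosing first $\kappa$ and then $d$ large enough. Neither choice depends on $n$.

3) Apply the construction of Theorem 3 to a single agent of dimension $n$, so that $B=2$. Now regard each coordinate as an agent. The links form a forest with degrees at most $4$. Complete it to a tree by joining in a path one vertex of degree at most $1$ from each component. □

As an application, consider the least-squares problem of [1, Section IV] on a square grid of parcels, with $d=1$, equal speeds and a normal matrix of condition number at most $\kappa$. Theorem 2 gives $T=O(\kappa^{2/3}\ln\kappa)\,\bar R$ for large $\kappa$, whatever the size of the field.

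## V. Conclusions

For smooth, strongly convex sums of locally coupled convex costs, the worst-case slowdown of observer-based signed gradient descent is governed by the cube root of $\kappa dN$. Here $N$ is the local count of agents at a scale of order $\sqrt\kappa$. The upper bound holds on every connected graph. The lower bound matches it on every such graph of bounded degree, for large $\kappa$ and at least logarithmic $d$, up to an arbitrarily small change of exponent and a constant change of scale.

Two questions remain open. The worst-case costs constructed here are piecewise quadratic, so the optimal exponent for exactly quadratic costs may be smaller. For scalar agents, sharpness has been shown on suitable trees, but not on each prescribed graph.
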